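\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{subproperty}[theorem]{Subproperty}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1.}\ }

\title{Logical Queries over Views:\\ A Short Proof of the Bounded Model Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the satisfiability problem for first order queries over unary
conjunctive views (UCV). Bailey, Dong and To proved that a satisfiable UCV
query has a model of size at most doubly exponential in the number of relation
symbols and the maximum view length $m$. We give a short, self-contained proof
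of their theorem. The small model is defined in one step: its elements are
certain $(m+1)$-tuples over a given model, and a fact holds of them if it holds
in all coordinates but at most one. No unravelling, graph of large girth or
decomposition of queries is needed. The same construction gives bounded models,
and hence decidability, when equality is allowed outside the views; the bound
then depends also on the quantifier rank.
\end{abstract}

\noindent\textbf{Keywords:} satisfiability, unary view, conjunctive query,
bounded model property, finite controllability, one-tolerant power.

\section{Introduction}

A database is often accessible only through views, and constraints on it must
then be phrased in terms of those views. Two basic questions arise. Can one
decide whether the constraints are consistent? If they are consistent, are they
met by a \emph{finite} database? Bailey, Dong and To \cite{BDT} answered both
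positively for first order constraints over unary conjunctive views, by bounding
the size of a smallest model. This paper gives a simpler proof of their bound.

\subsection{Informal Statement of the Problem}

The following example is taken from \cite{BDT}:
\[
V_1(x)\leftarrow E(x,y),\qquad V_2(x)\leftarrow E(x,x),\qquad
\phi=\forall x\,(V_1(x)\wedge\neg V_2(x)).
\]
The infinite path $0\to1\to2\to\cdots$ satisfies $\phi$, but none of its finite
substructures does. A finite model must reuse elements as witnesses, and so must
contain cycles that the path does not have. In general, such new cycles may make
a view true where it ought to be false. The problem is to supply every required
witness from a bounded set without creating an unwanted one.

\subsection{Contributions}

Our main contribution is a new proof of the bounded model theorem of
\cite[Theorem 4.1]{BDT}. It covers relations of any arity and all unary
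conjunctive views, including cyclic and disconnected ones. It rests on two
observations about $(m+1)$-tuples over a given model, where $m$ bounds the length
of the views and a fact is allowed to fail in one coordinate.
\begin{itemize}
\item A view has at most $m$ atoms, so there is a coordinate in which none of
them fails. Hence a view that holds of a tuple already holds of one of its
entries.
\item Witnesses for a tuple can be chosen coordinatewise, with one coordinate to
spare. We use the spare coordinate to replace the oldest entry by a member of a
fixed finite set. No entry is then ever more than $m$ witness steps from that
set, so finitely many tuples suffice.
\end{itemize}
This way of interpreting relations on tuples is the \emph{one-tolerant power} of
Larose, Loten and Tardif \cite{LLT}, and the first observation is theirs. The
second, and the resulting use of these powers to build finite models, appear to
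be new. Together they replace the five model transformations, the extremal graph
theory and the case analysis of \cite{BDT}. They also avoid the tree-like models
and covers used in later work on larger logics.

\subsection{Paper Outline}

Sections \ref{sec:prelim} and \ref{sec:logic} fix notation and define the logic.
Section \ref{sec:main} proves the theorem, and Section \ref{sec:eq} adds equality
outside the views. Section \ref{sec:related} compares the proof with earlier
ones, and Section \ref{sec:summary} concludes.

\section{Preliminaries}\label{sec:prelim}

A \emph{vocabulary} $\sigma$ is a finite set of relation symbols of positive
arity. Structures $\A,\B$ have non-empty universes $A,B$, which may be infinite.
A formula is \emph{satisfiable} if it is true in some structure under some
valuation. We number the coordinates of a tuple $b$ from $0$ and write $b_i$ for
its entry in coordinate $i$.

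A (unary conjunctive) \emph{view} over $\sigma$ is a rule
\[
V(x)\leftarrow R_1(u_1),\ldots,R_l(u_l),
\]
where each $R_i$ is in $\sigma$, each $u_i$ is a tuple of variables, and the
\emph{head variable} $x$ occurs in some $u_i$. A \emph{match of $V$ at $a$} in
$\A$ is a map from the variables of $V$ to $A$ that sends $x$ to $a$ and makes
every atom $R_i(u_i)$ true. We write $V(\A)$ for the set of elements at which $V$
has a match. Views that differ only in the names of their variables are
identified.

The \emph{length} of $V$ is the sum of the arities of $R_1,\ldots,R_l$. Thus a
view of length at most $m$ has at most $m$ atoms and at most $m$ variables.

\section{Definition of the Logic UCV}\label{sec:logic}

Let $\V$ be a finite non-empty set of views over $\sigma$. The \emph{UCV
formulas over $\V$} are built from the atoms $V(x)$, for $V\in\V$ and any
variable $x$, using $\neg$, $\wedge$ and $\exists$. They are evaluated in a
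$\sigma$-structure $\A$ by reading $V$ as $V(\A)$.

The \emph{type} of $a\in A$ is $\tau_\A(a)=\{V\in\V: a\in V(\A)\}$. The following
standard fact, also used in \cite{BDT}, says that a sentence sees only which
types occur.

\begin{lemma}\label{lem:types}
If the same types occur in $\A$ and in $\B$, then $\A$ and $\B$ satisfy the same
UCV sentences over $\V$.
\end{lemma}
\begin{proof}
We show by induction that a formula has the same truth value under valuations in
$\A$ and in $\B$ that assign elements of equal type to each free variable. Atoms
and connectives are immediate. For $\exists$, answer a witness in one structure
by an element of the same type in the other.
\end{proof}

\section{Decidability of UCV Queries}\label{sec:main}

We now state the theorem of Bailey, Dong and To, with an explicit polynomial.

\begin{theorem}\label{th:main}
Let $\phi$ be a UCV formula over a set $\V$ of views of length at most $m$, in a
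vocabulary with $p$ relation symbols. If $\phi$ has a model, finite or infinite,
then it has one with at most $2^{2^{q(p,m)}}$ elements, where
\[
q(p,m)=(m+1)(pm^2+m)+2 .
\]
\end{theorem}

The consequences drawn in \cite{BDT} follow at once.

\begin{corollary}\label{cor:dec}
Every satisfiable UCV formula is finitely satisfiable, and satisfiability for UCV
is in 2-NEXPTIME.
\end{corollary}
\begin{proof}
Let $n$ be the size of $\phi$ together with its view definitions, so that we may
take $p,m\le n$. Guess a structure with at most $s=2^{2^{q(n,n)}}$ elements and
evaluate $\phi$ in it. This takes time $s^{O(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By quantifying its free variables existentially, we may assume that $\phi$ is a
sentence. Let $\A\models\phi$ and $N=|\V|$.

\step{The witness functions}
For each $V\in\V$ and each $a\in V(\A)$, fix a match $\mu_{V,a}$ of $V$ at $a$.
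For each variable $y$ of $V$, define $f_{V,y}\colon A\to A$ by
$f_{V,y}(a)=\mu_{V,a}(y)$ if $a\in V(\A)$, and $f_{V,y}(a)=a$ otherwise. Let $F$
be the set of these functions, and let $k=|F|\le Nm$. Head variables give the
identity, so $\mathrm{id}\in F$. Writing $F^j$ for the set of compositions of $j$
members of $F$, we therefore have
$\{\mathrm{id}\}=F^0\subseteq F^1\subseteq\cdots$.

Define equivalence relations on $A$ by
\[
a\sim_j a' \quad\text{iff}\quad \tau_\A(g(a))=\tau_\A(g(a'))
\text{ for all } g\in F^j .
\]
Then $\sim_0$ is equality of types, $\sim_{j+1}$ refines $\sim_j$, and
\begin{equation}\label{eq:step}
a\sim_{j+1}a' \quad\text{implies}\quad f(a)\sim_j f(a')\ \text{ for all } f\in F .
\end{equation}
Let $D$ consist of one element from each class of $\sim_m$, and put
$D_j=\{g(d): g\in F^j,\ d\in D\}$, so that $D=D_0\subseteq D_1\subseteq\cdots$.

\step{The model}
Call a tuple $(a_0,\ldots,a_m)$ a \emph{chain} if
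\[
a_j\in D_j \quad\text{and}\quad a_j\sim_{m-j}a_0 \qquad\text{for } 0\le j\le m .
\]
The universe of $\B$ is the set of all tuples obtained by permuting the entries
of a chain. For a relation symbol $R$ of arity $r$, we let
\[
(b^1,\ldots,b^r)\in R^\B \quad\text{iff}\quad
(b^1_i,\ldots,b^r_i)\in R^\A \text{ for all but at most one } i\in\{0,\ldots,m\}.
\]

The entries of any $b\in B$ share one type in $\A$. Subproperties \ref{sub:gain}
and \ref{sub:loss} below show that this is also the type of $b$ in $\B$. So every
type that occurs in $\B$ occurs in $\A$. Conversely, every type that occurs in
$\A$ is the type of some $d\in D$, and hence of the chain $(d,\ldots,d)$. By
Lemma \ref{lem:types}, $\B\models\phi$.

\step{The size of the model}
Let $t\le 2^N$ be the number of types that occur in $\A$. Since $|F^m|\le k^m$,
we have $|D|\le t^{k^m}$ and $|D_m|\le k^m|D|\le(2t)^{k^m}$. Every entry of a
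chain lies in $D_m$, so
\begin{equation}\label{eq:size}
|B|\le(2t)^{(m+1)k^m}\le 2^{(N+1)(m+1)k^m}.
\end{equation}
To bound $N$, take the variables of each view from $x_1,\ldots,x_m$, with head
variable $x_1$. A view is determined by listing the relation symbol and the
variable at each argument position, and padding the list with blanks to length
$m$. Hence $N\le(pm+1)^m\le2^{pm^2}$, and
\begin{equation}\label{eq:exp}
(N+1)(m+1)k^m\le 4(Nm)^{m+1}\le 2^{q(p,m)} .
\end{equation}
This gives the required bound.
\end{proof}

It remains to prove the two subproperties. In both, $V\in\V$ and $b\in B$.

\begin{subproperty}[No view is gained]\label{sub:gain}
If $b\in V(\B)$, then some entry of $b$, and hence every entry, lies in $V(\A)$.
\end{subproperty}
\begin{proof}
Let $\nu$ be a match of $V$ at $b$ in $\B$. Under $\nu$, each of the at most $m$
atoms of $V$ fails in at most one of the $m+1$ coordinates. Choose a coordinate
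$i$ in which none fails. Then $y\mapsto\nu(y)_i$ is a match of $V$ at $b_i$ in
$\A$.
\end{proof}

\begin{subproperty}[No view is lost]\label{sub:loss}
If the entries of $b$ lie in $V(\A)$, then $b\in V(\B)$.
\end{subproperty}
\begin{proof}
Every permutation of the coordinates is an automorphism of $\B$, so we may assume
that $b=(a_0,\ldots,a_m)$ is a chain. Put $\nu(x)=b$ for the head variable $x$.
For each other variable $y$ of $V$, write $f=f_{V,y}$, take the $d\in D$ with
$d\sim_m f(a_0)$, and put
\[
\nu(y)=(f(a_0),\ldots,f(a_{m-1}),d).
\]
This tuple lies in $B$ because $(d,f(a_0),\ldots,f(a_{m-1}))$ is a chain. Indeed,
$d\in D_0$, and for $1\le j\le m$ we have $a_{j-1}\in D_{j-1}$ and
$a_{j-1}\sim_{m-j+1}a_0$, whence, using \eqref{eq:step},
\[
f(a_{j-1})\in D_j \quad\text{and}\quad f(a_{j-1})\sim_{m-j}f(a_0)\sim_{m-j}d .
\]
For each $i<m$, the map $y\mapsto\nu(y)_i$ is exactly the match $\mu_{V,a_i}$. So
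an atom of $V$ can fail only in coordinate $m$, and $\nu$ is a match of $V$ at
$b$ in $\B$.
\end{proof}

The proof of Theorem \ref{th:main} is now complete. We illustrate it on the query
from the introduction.

\begin{example}
Let $\A$ be the infinite path, so that $m=2$ and $F$ consists of the identity and
the successor function. All elements have the same type, and we may take
$D=\{0\}$. The chains are the triples with $a_j\le j$ for each $j$. There is an
edge from $b$ to $b'$ when $b'_i=b_i+1$ in at least two coordinates. Thus $\B$
has no loop, but it contains the cycle
\[
(0,1,2)\to(1,2,0)\to(2,0,1)\to(0,1,2).
\]
Each of these three edges resets a different coordinate. Any two of them
therefore project onto edges of the path in a common coordinate, although all
three do not.
\end{example}

\section{Extending the Logic with Equality}\label{sec:eq}

Let UCV$^=$ be the extension of UCV by atoms $x=y$ outside the views, the view
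definitions being unchanged. Its decidability is conjectured in the last section
of \cite{BDT}. The construction above handles it with one small change.

\begin{theorem}\label{th:eq}
Let $\V$, $p$, $m$ and $q$ be as in Theorem \ref{th:main}. A satisfiable UCV$^=$
sentence over $\V$ of quantifier rank $r$ has a model with at most
$(2r+2)^{2^{q(p,m)}}$ elements. In particular, satisfiability for UCV$^=$ is
decidable.
\end{theorem}
\begin{proof}
Let $\A$ be a model. Mark $r$ elements of each type, or all elements of that type
if there are fewer than $r$. Give each marked element a colour of its own, and
colour each unmarked element by its type. There are at most $(r+1)2^N$ colours.

Build $\B$ as before, using colours instead of types in the definition of
$\sim_j$. The entries of any $b\in B$ share a colour, and so they still share a
type. Subproperties \ref{sub:gain} and \ref{sub:loss} hold with the same proofs.
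The first inequality of \eqref{eq:size} holds with $t$ the number of colours.
Since $2t\le(2r+2)^{N+1}$, the stated bound follows from \eqref{eq:exp}.

A marked element $a$ is alone in its colour. Hence $a\in D$, and $(a,\ldots,a)$
is the unique element of $B$ that has $a$ as an entry. It follows that each type
has either equally many elements in $\A$ and $\B$, or at least $r$ in both. Now
play the $r$-round Ehrenfeucht--Fra\"iss\'e game on the unary structures
$(A,(V(\A))_{V\in\V})$ and $(B,(V(\B))_{V\in\V})$. Duplicator wins by answering
an element already played with its partner, and a new element with a new element
of the same type. So the sentence is true in $\B$.
\end{proof}

We include this result to illustrate the method and claim no priority for the
decidability statement, which may also be obtainable from work on guarded
negation \cite{BCS}. The marked elements play the part of the ``kings'' of
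two-variable logic \cite{GKV}.

\section{Related Work}\label{sec:related}

The proof in \cite{BDT} starts by passing to all views of length at most $m$. It
unfolds a model into a forest of justifications, renames elements twice, makes
many copies, and prunes the trees, linking leaves to roots along a regular graph
of large girth. A match that uses a new link is then split into parts, which are
matched again separately. We keep the reduction to types and the fixed choice of
witnesses, and need none of the other steps.

The theorem has since been surrounded by more general results. Every UCV sentence
is expressible in the unary negation fragment of ten Cate and Segoufin \cite{CS}.
They prove the finite model property and 2-EXPTIME-completeness for that
fragment, using reductions to modal logic and Otto's locally acyclic covers
\cite{Otto}. Doubly exponential models for the larger guarded negation fragment
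\cite{BCS} come from the covers of B\'ar\'any, Gottlob and Otto \cite{BGO}, which
develop Rosati's finite chase \cite{Ros}. Fiuk \cite{Fiuk} has recently given a
simple probabilistic construction of small models for the guarded fragment. That
fragment cannot in general express the negation of a cyclic view
\cite[Example 2.1]{CS}.

The closest direct constructions are those of Danielski and Kiero\'nski
\cite{DK}, for unary negation with equivalence relations, and of Bednarczyk and
Kiero\'nski \cite{BK}, for description logics. They build tree-like components
and join copies of them. Our two subproperties follow the plan of
\cite[Lemma 2.4]{DK}: provide all witnesses, and map each small part of the new
model back to the old one. Even without the extra features treated in those
papers, the maps back have to be assembled across the places where components are
joined. Here they are the $m+1$ coordinate projections, and one of them works by
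the pigeonhole principle.

Several ingredients are borrowed. The structure $\B$ is an induced substructure
of the one-tolerant $(m+1)$-th power of $\A$, which Larose, Loten and Tardif
\cite[Section 4.2]{LLT} use to characterise first order definable constraint
satisfaction problems. The counting in Subproperty \ref{sub:gain} occurs in the
proof of their Lemma 4.2. Letting an element remember only a bounded part of its
history is an idea of the finite chase \cite{Ros,BGO}. Treating elements as
interchangeable when they look alike to a bounded depth, as $\sim_j$ does, is
familiar from blocking in description logics (see, e.g., \cite{GIM}).

\section{Summary and Further Work}\label{sec:summary}

We have shown that a satisfiable UCV query has a model of doubly exponential size
inside a one-tolerant power of any of its models. Correctness comes down to one
use of the pigeonhole principle and one shift of a tuple. The argument also
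allows equality outside the views.

That the views are unary matters in Subproperty \ref{sub:loss}: a witness depends
on a single element of $\B$, and that element determines which coordinate to
reset. In guarded logics a witness depends on several elements, which may
disagree about the oldest coordinate. We leave open whether a variant of the
construction gives an equally short proof for the guarded negation fragment.

\begin{thebibliography}{99}

\bibitem{BDT} J.~Bailey, G.~Dong and A.~W.~To. Logical queries over views:
decidability and expressiveness. \emph{ACM Trans. Comput. Logic} 11(2), 2010.
arXiv:0803.2559.

\bibitem{BCS} V.~B\'ar\'any, B.~ten Cate and L.~Segoufin. Guarded negation.
\emph{J. ACM} 62(3), 2015.

\bibitem{BGO} V.~B\'ar\'any, G.~Gottlob and M.~Otto. Querying the guarded
fragment. \emph{Log. Methods Comput. Sci.} 10(2), 2014. arXiv:1309.5822.

\bibitem{BK} B.~Bednarczyk and E.~Kiero\'nski. Finite entailment of local queries
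in the $\mathcal{Z}$ family of description logics. In \emph{Proc. AAAI}, 2022.

\bibitem{CS} B.~ten Cate and L.~Segoufin. Unary negation. \emph{Log. Methods
Comput. Sci.} 9(3), 2013. arXiv:1309.2069.

\bibitem{DK} D.~Danielski and E.~Kiero\'nski. Unary negation fragment with
equivalence relations has the finite model property. In \emph{Proc. LICS}, 2018.
Extended version, arXiv:1802.01318.

\bibitem{Fiuk} O.~Fiuk. Random models and the guarded fragment.
arXiv:2601.05247, 2026.

\bibitem{GIM} T.~Gogacz, Y.~Ib\'a\~nez-Garc\'ia and F.~Murlak. Finite query
answering in expressive description logics with transitive roles. In
\emph{Proc. KR}, 2018. arXiv:1808.03130.

\bibitem{GKV} E.~Gr\"adel, P.~G.~Kolaitis and M.~Y.~Vardi. On the decision
problem for two-variable first-order logic. \emph{Bull. Symbolic Logic} 3(1),
1997.

\bibitem{LLT} B.~Larose, C.~Loten and C.~Tardif. A characterisation of
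first-order constraint satisfaction problems. \emph{Log. Methods Comput. Sci.}
3(4), 2007. arXiv:0707.2562.

\bibitem{Otto} M.~Otto. Modal and guarded characterisation theorems over finite
transition systems. \emph{Ann. Pure Appl. Logic} 130, 2004.

\bibitem{Ros} R.~Rosati. On the decidability and finite controllability of query
processing in databases with incomplete information. In \emph{Proc. PODS}, 2006.

\end{thebibliography}
\end{document}
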